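\documentclass{amsart}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Fn}{\mathcal{F}}
\newcommand{\bi}{\leftrightarrow}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\Do}{do}

\title[Extended Bows]{Extended Bows: A Criterion for Generic Finite Identifiability with Small Pairwise Confounders and Many-Valued Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study discrete causal models on an arbitrary acyclic diagram whose latent variables are independent, each having two observed children and a known number of states.
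The observed variables have many states compared with the latent ones, and each treatment has many states compared with its parents and its untreated children.
In this regime we give a complete graphical criterion for a causal effect to be generically determined by observational data, up to finitely many possibilities, for every choice of latent cardinalities.
The only obstruction is an \emph{extended bow}: an edge from a treatment to a variable that affects the outcome, together with a confounding path whose mechanisms can all be evaluated by one endpoint.
This is far more restrictive than the hedge of Shpitser and Pearl, which is the obstruction when latent variables are unrestricted.
The criterion covers any sets of treatments and outcomes, allows bows elsewhere in the diagram, and can be tested in polynomial time.
\end{abstract}
\maketitle

\section{Introduction}
Our aim is to determine which causal effects can be recovered from observations once the confounders are known to have few states.

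\subsection{Model and Overview of Results}
Shu \cite{shu} studied a treatment and an outcome with $n$ values each, joined by a directed edge and by a hidden common cause with $k$ values. This diagram is called a \textbf{bow}. He showed that when $k$ is much smaller than $n$, the set $I_\pi$ of interventional distributions compatible with an observed distribution $\pi$ satisfies useful inequalities. Nevertheless, the effect is not identifiable in that diagram.

We put a small confounder on every bidirected edge of an arbitrary diagram and ask when $I_\pi$ has dimension zero. We find that Shu's diagram is, in a precise sense, the only source of positive dimension. Call a variable together with its parents its \textbf{family}. An extended bow is an edge $i\to c$ together with a bidirected path
\[
i=p_0\bi p_1\bi\dots\bi p_\ell=c,
\]
where the families of $p_0,\dots,p_{\ell-1}$ all lie in the family of $i$, or all lie in the family of $c$. One endpoint then knows every argument of the mechanisms along the path, and the path can behave like a single confounder.

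Assume that the observed variables, and especially the treatments, have enough values. If no extended bow leads from a treatment to a variable that affects the outcome, then $I_\pi$ is generically finite for all latent cardinalities. If one does, then $I_\pi$ is generically infinite for suitable latent cardinalities.

The first statement is the difficult one. The diagram may contain other bows, so that its mechanisms cannot be recovered even up to a linear change of coordinates in each confounder. We therefore make no attempt to recover them. We show that any invisible first-order change of the model can be described by rational functions, and that the relevant rational functions have no poles unless there is an extended bow.

\subsection{Layout}
Section \ref{sec:setup} discusses earlier work and defines the models, and section \ref{sec:results} states the theorems. Section \ref{sec:geometry} reduces finiteness to a statement about tangent vectors, which is proved in sections \ref{sec:decode} and \ref{sec:rational}. Section \ref{sec:bows} proves the converse.

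\section{Background and Setup}\label{sec:setup}

\subsection{Background}
For unrestricted latent variables, identifiability in Pearl's framework \cite{pearl} was settled by Shpitser and Pearl \cite{sp} and by Huang and Valtorta \cite{hv}, building on Tian and Pearl \cite{tp}. An effect fails to be identifiable exactly when the diagram contains a structure called a hedge. We use the factors $Q_T$ of \cite{tp}, and the strategy of removing one variable at a time.

Bounds on latent cardinalities are known to identify more. Sufficient conditions come from proxy variables \cite{kp,proximal}, tensor decompositions \cite{amr}, and mixtures of sparse networks \cite{gmrs}. Allman, Rhodes, Stanghellini and Valtorta \cite{arsv} analyzed binary networks on up to five variables, with one hidden parent of all the others. They asked for graphical rules that decide identifiability in finite-state models. They also found nontrivial finite ambiguities, so finiteness and uniqueness are different questions in this subject.

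Diagrams without bows are known to be identifiable under linearity \cite{bp}, and have been studied under additive noise \cite{ashman}. Linear non-Gaussian models with general confounding are treated in \cite{tde}. We make no assumption on the functional form of the mechanisms. We do not know of a published necessary and sufficient condition for individual effects in arbitrary diagrams with several finite confounders.

Our algebraic viewpoint follows \cite{gss,shu}. The idea of comparing two tensor networks by freeing their indices one site at a time comes from the theory of projected entangled pair states \cite{peps}. That theory does not apply directly, since here each tensor also depends on the values of other variables. Lemma \ref{lem:rational} is a finite, algebraic analogue of the representation theorem for exchangeable arrays \cite{aldous}.

\subsection{Graphical Models}
A \textbf{diagram} consists of a directed acyclic graph on $V=\{1,\dots,m\}$, numbered in topological order, and a set $E$ of bidirected edges. The words \emph{connected}, \emph{component} and \emph{neighbor} always refer to bidirected edges. We write $\pa(v)$ and $\ch(v)$ for the parents and children of $v$, $F_v=\{v\}\cup\pa(v)$ for its family, and $E_v$ for the bidirected edges at $v$.

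The variable $v$ takes values in a set $\Omega_v$ of $n_v$ symbols. Each $e\in E$ carries a latent variable $U_e$ with $k_e\ge2$ states, which influences the two endpoints of $e$. The latent variables are independent. We put $\kappa=\prod_e k_e$.

\subsection{Causal Models}
For $E'\subseteq E$, let $\Fn(E')$ be the space of functions of $(U_e)_{e\in E'}$. An element of $\Fn(E_v)$ is a \textbf{tensor} at $v$. A \textbf{model} $(\mu,\nu)$ consists of the following.
\begin{enumerate}
\item A distribution $\mu_e$ for each $U_e$. Expectation over the latent variables is denoted $\E$.
\item For each $v$, a table of nonnegative tensors $\nu_v(x)$, depending only on $x_{F_v}$, with $\sum_{x_v}\nu_v(x)=1$. It gives the probability of $x_v$ given the observed and latent parents of $v$.
\end{enumerate}
For $T\subseteq V$, let
\[
Q_T(x)=\E\prod_{v\in T}\nu_v(x).
\]
The \textbf{observed distribution} is $\pi=Q_V$.

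Fix disjoint sets $X,Z\subseteq V$ of treatments and outcomes. Let $D$ be the set of vertices with a directed path to $Z$ that avoids $X$, so that $Z\subseteq D$ and $D\cap X=\emptyset$. The \textbf{interventional distribution} is the table
\[
\zeta(x_Z\mid\Do(x_X))=\sum_{x_{D\setminus Z}}Q_D(x).
\]
As in \cite{shu}, $I_\pi$ is the set of all $\zeta$ arising from models with the given diagram and cardinalities whose observed distribution is $\pi$.

A property holds for a \textbf{generic} model if it holds off the zero set of a nonzero polynomial in the free parameters. Only the model producing $\pi$ will be assumed generic. The competing models in the definition of $I_\pi$ are arbitrary.

\section{Results in Detail}\label{sec:results}

\subsection{The Criterion}
An \textbf{extended bow} from $i$ to $c$ is an edge $i\to c$ and a bidirected path $i=p_0\bi\dots\bi p_\ell=c$ of one of two types:
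\[
\text{(type 1)}\quad F_{p_j}\subseteq F_i\ \text{ for all }j<\ell,
\qquad\qquad
\text{(type 2)}\quad F_{p_j}\subseteq F_c\ \text{ for all }j<\ell .
\]
An ordinary bow is of type 1, with $\ell=1$. We will use two conditions on the observed alphabets:
\begin{align}
&n_v\ge N\ \text{ for all }v\in V,\qquad n_i\ge N\prod_{c\in\ch(i)\setminus X}n_c\ \text{ for all }i\in X,\label{eq:rich1}\\
&n_v\ge 2\ \text{ for all }v\in V,\qquad\ n_i\ge N\prod_{p\in\pa(i)}n_p\ \text{ for all }i\in X.\label{eq:rich2}
\end{align}
Alphabets satisfying both are \textbf{$N$-rich}. They exist for every $N$: choose the untreated alphabets first, and then the treatment alphabets in topological order.

\begin{theorem}\label{thm:finite}
Suppose there is no extended bow from a vertex of $X$ to a vertex of $D$. Then for all latent cardinalities $(k_e)$ there is an $N$ such that, under \eqref{eq:rich1}, $I_\pi$ is finite for a generic model.
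\end{theorem}

\begin{theorem}\label{thm:infinite}
Suppose there is an extended bow from a vertex of $X$ to a vertex of $D$. Starting from any latent cardinalities, one can increase those along one such bow and choose $N$ so that, under \eqref{eq:rich2}, $I_\pi$ is infinite for a generic model.
\end{theorem}

\begin{corollary}
The following are equivalent.
\begin{enumerate}
\item For all latent cardinalities there is an $N$ such that $I_\pi$ is generically finite for all $N$-rich alphabets.
\item There is no extended bow from $X$ to $D$.
\end{enumerate}
\end{corollary}

The second condition takes two connectivity tests for each edge from $X$ to $D$.

\subsection{Examples}
Start from the edges $i\to c$ and $i\bi w\bi c$, with $X=\{i\}$ and $Z=\{c\}$, and add the edges shown. Here $p$ is a further observed variable.
\begin{center}
\begin{tabular}{l|l}
added edges & extended bow from $i$ to $c$\\\hline
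$w\to i$ & type 1\\
$w\to c$ & type 2\\
$w\to i,\ p\to w$ & none\\
$w\to c,\ p\to w$ & none\\
$w\to c,\ p\to i$ & none
\end{tabular}
\end{center}
Each of the five diagrams contains a hedge for this effect. Each also contains a bow, though none has a bow from $i$ to $c$. So neither hedges nor bows distinguish the first two diagrams from the last three.

\subsection{Scope}
Theorem \ref{thm:finite} gives finitely many candidates for $\zeta$. We do not prove that there is only one. Our value of $N$ depends only on $m$ and $\kappa$, but it is very large. The converse chooses the latent cardinalities along one path, so we do not obtain a classification for each fixed choice of cardinalities.

\section{Geometry of Interventional Distributions}\label{sec:geometry}
Until section \ref{sec:bows}, we regard the free parameters of $(\mu,\nu)$ as indeterminates over $\Q$. If one symbol is omitted from $\Omega_v$ in each table $\nu_v$, the remaining entries are algebraically independent over $\Q(\mu)$. Expectations and conditional expectations are weighted sums, so they make sense over any extension field.

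A \textbf{perturbation} is a collection of tables $\delta_v(x)\in\Fn(E_v)$, depending only on $x_{F_v}$, with $\sum_{x_v}\delta_v(x)=0$. Its first-order effect on $Q_T$ is
\[
\dot Q_T(x)=\sum_{c\in T}\E\Big[\delta_c(x)\prod_{v\in T\setminus c}\nu_v(x)\Big].
\]

\begin{proposition}\label{prop:fix}
There is an $N$, depending only on $m$ and $\kappa$, with the following property. Let $\{1,\dots,i\}\subseteq W\subseteq V$ and $S=\ch(i)\cap W$. Suppose that there is no extended bow from $i$ to a vertex of $S$, that all $n_v\ge N$, and that $n_i\ge N\prod_{c\in S}n_c$. Then every perturbation with $\dot Q_W=0$ has $\dot Q_{W\setminus i}=0$.
\end{proposition}

\begin{proof}[Proof of theorem \ref{thm:finite}]
We show that every entry of $\zeta$ is algebraic over $\Q(\pi)$. This suffices. The entry then satisfies an identity $\sum_{j\le r}f_j(\pi)\zeta^j=0$ in all models, where the $f_j$ are polynomials and $f_r(\pi)\ne0$ generically. For such $\pi$ it takes at most $r$ values on $I_\pi$.

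In characteristic zero, it is enough to show that every derivation of $\Q(\mu,\nu)$ that kills $\pi$ also kills $\zeta$. A derivation moves $\nu$ by a perturbation, and moves each $\mu_e$ by $h\mu_e$ for some $h\in\Fn(\{e\})$ of mean zero. Let $\E_e$ denote averaging over $U_e$. For tensors $f,g$ at the two ends of $e$,
\[
\E_e[hfg]=\E_e\big[h(f-\E_ef)\cdot g\big]+\E_e\big[f\cdot\E_e(hg)\big].
\]
The linear maps $f\mapsto h(f-\E_ef)$ and $g\mapsto\E_e(hg)$ both kill the constant $1$. So the motion of $\mu_e$ has the same effect on every $Q_T$ as a perturbation at the ends of $e$, and we need only consider perturbations.

Start with $W=V$, for which $\dot Q_W=0$, and repeatedly remove the largest vertex $i$ of $W\setminus D$. If $i$ has no child in $W$, summing over $x_i$ gives $\dot Q_{W\setminus i}=0$. Otherwise its children in $W$ lie in $D$, which forces $i\in X$, and proposition \ref{prop:fix} gives the same conclusion. We end with $\dot Q_D=0$, so the derivation kills $\zeta$.
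\end{proof}

From now until the end of section \ref{sec:rational}, we fix $W,i,S$ and $\delta$ as in the proposition. We average out latent variables with an endpoint outside $W$. This preserves the algebraic independence described above, so we may assume that all bidirected edges lie within $W$.

A \textbf{piece} is a component of an initial segment $W\cap\{1,\dots,r\}$. Summing out the last variables of $W$ shows that $\dot Q$ vanishes on every initial segment. The ratio $\dot Q_T/Q_T$ is additive over the components of $T$, and adding a vertex to an initial segment creates only one new component. By induction,
\begin{equation}\label{eq:pieces}
\dot Q_T=0\quad\text{for every piece }T.
\end{equation}

The size of the alphabets will be used mainly through the following pigeonhole lemma.

\begin{lemma}\label{lem:pigeon}
Suppose a homogeneous linear system is divided into more than $d$ blocks of equations. Suppose that at most $d$ unknowns are shared, and that each other unknown occurs in only one block. Then some block is \textbf{redundant}: any values of the shared unknowns that make all other blocks solvable also make this block solvable. It stays redundant when a field embedding is applied to the coefficients.
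\end{lemma}
\begin{proof}
Let $H_y$ be the subspace of shared values for which block $y$ is solvable. If no block is redundant, choose $h_y\in\bigcap_{y'\ne y}H_{y'}$ with $h_y\notin H_y$ for each $y$. These vectors are linearly independent, and there are more than $d$ of them, which is impossible. Redundancy is a condition on the ranks of coefficient matrices, so embeddings preserve it.
\end{proof}

\section{Decoding the Treatment Mechanism}\label{sec:decode}
In this section we use the absence of extended bows of type 1. Let $R$ be the component of $i$ in $\{v:F_v\subseteq F_i\}$, and let $\partial R$ be the set of edges leaving $R$. By hypothesis, \emph{no vertex of $S$ is a neighbor of $R$}. For a value $z$ of $x_{\pa(i)}$, define
\[
L_z:\Fn(E_i)\to\Fn(\partial R),\qquad L_za=\E\Big[a\prod_{v\in R\setminus i}\nu_v(z)\ \Big|\ U_{\partial R}\Big].
\]

\begin{lemma}\label{lem:linear}
For each $z$ there is a linear map $\Theta_z$ on $\Fn(E_i)$ such that $L_z\Theta_z1=0$ and
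\[
L_z\delta_i(t,z)=L_z\Theta_z\nu_i(t,z)\qquad\text{for all }t\in\Omega_i.
\]
\end{lemma}

Fix $z$ and write $L=L_z$. Call a coordinate \textbf{free} if it lies outside $S\cup F_i$, and restrict each free coordinate to $2\kappa$ of its symbols. In this section $x$ ranges over assignments to the free coordinates and to $S$.

Let $a$ be a tensor at $i$. Let $b=(b_c)_{c\in S}$ be tables of the same shape as the $\nu_c$ with $x_{F_i}$ fixed, normalized by $\sum_{x_c}b_c=1$. Put
\[
\Phi(a,b)(x)=\E\Big[a\prod_{c\in S}b_c(x)\prod_{v\in W\setminus(S\cup i)}\nu_v(x)\Big].
\]
The slice $x_{F_i}=(t,z)$ of $Q_W$ is $\Phi(a_t,b_t)$, where $a_t=\nu_i(t,z)$ and $b_t$ is the corresponding slice of $(\nu_c)_{c\in S}$. The last product in $\Phi$ does not depend on $t$.

\begin{lemma}\label{lem:decoder}
Choose $\kappa$ symbols for each free coordinate. There is a linear map $\Lambda$, independent of $(a,b)$ and reading only entries with the chosen symbols, such that
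\[
\Lambda\Phi(a,b)=La\qquad\text{for all $a$ and all normalized $b$.}
\]
Suppose that $c\in S$ has $\pa(c)\subseteq F_i$, and let $y\in\Omega_c$. Then there is also a linear map $\Lambda_y$, independent of $(a,b)$ and reading only entries with $x_c=y$, such that
\[
\Lambda_y\Phi(a,b)=s(b_c(y))\,La,
\]
where $s$ is a nonzero linear form.
\end{lemma}
\begin{proof}
Eliminate the coordinates after $i$ in decreasing order. A coordinate in $S$ is summed, which replaces its tensor by $1$. A coordinate outside $W$ is fixed at a chosen symbol. For any other $v$, the tensors $\nu_v$ at the $\kappa$ chosen symbols span $\Fn(E_v)$. So a linear combination over $x_v$, with coefficients depending on $x_{\pa(v)}$, replaces $\nu_v$ by any prescribed tensor $g_v$. This produces the quantities
\begin{equation}\label{eq:probe}
\E\Big[La\prod_{v<i,\ v\notin R}\nu_v(x)\prod_{v>i,\ v\in W\setminus S}g_v\Big].
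\end{equation}

We check that these determine $La$. List the values $u^1,\dots,u^q$ of $U_{\partial R}$, so $q\le\kappa$. In trial $j$, give every free coordinate before $i$ its $j$th chosen symbol, and let $g_v$ be the indicator that the edges from $v$ to $R$ agree with $u^j$.

A neighbor $v<i$ of $R$ has $F_v\not\subseteq F_i$, so different trials use different entries of $\nu_v$. We may therefore specialize these entries to the same indicators, and the other tensors before $i$ and outside $R$ to $1$. No edge of $\partial R$ ends in $S$, so trial $j$ then returns a nonzero multiple of $(La)(u^j)$. The $q$ linear forms are independent after specialization, and hence before it. Inverting them defines $\Lambda$.

For $\Lambda_y$, fix $x_c=y$ instead of summing over it. The tensor $b_c(y)$ depends on no remaining coordinate. Let $R'$ be the component of $c$ in $\{v:F_v\subseteq F_i\}\cup\{c\}$. It differs from the component $R$, since $c$ is not a neighbor of $R$. Apply the same argument to the edges from $R\cup R'$ to $W\setminus(R\cup R'\cup S)$. We recover the product of $La$ with the contraction over $R'$. Averaging over the edges leaving $R'$ gives the claim, with $s(f)=\E[f\prod_{v\in R'\setminus c}\nu_v(z)]$.
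\end{proof}

\begin{proof}[Proof of lemma \ref{lem:linear}]
Let $\rho(a,b)$ be the first-order change in $\Phi(a,b)$ caused by the $\delta_v$ with $v\notin S\cup i$, and put
\[
P(a,b)=-\Lambda\rho(a,b).
\]
This is linear in $a$ and polynomial in the normalized tables $b$. Differentiate the first identity in lemma \ref{lem:decoder}. Changes in $b$ contribute nothing, so $\dot Q_W=0$ gives
\begin{equation}\label{eq:P}
L\delta_i(t,z)=P(a_t,b_t).
\end{equation}
We will show that $P$ does not depend on $b$.

For each of $n_i-1$ values of $t$, form a block from the equations $\dot Q_W=0$ and $\dot Q_{\{1,\dots,i\}}=0$ on the slice $(t,z)$, together with the normalization of $(\delta_c)_{c\in S}$ on that slice. The shared unknowns are the entries of the $\delta_v$ with $v\notin S\cup i$. There are at most $m\kappa(2\kappa)^m\prod_{c\in S}n_c$ of them, so for large $N$ one block is redundant.

The free entries of $(a_t,b_t)$ are indeterminates that occur in block $t$ only. In the redundant block we may therefore replace them by new indeterminates $(a,b)$, independent of $\delta$. Hence there are a tensor $\dot a$ and normalized changes $\dot b$ that solve this block at $(a,b)$, with our original shared values. As in \eqref{eq:P}, we have $\dot a=P(a,b)$. In particular, the polynomial $P$ is the same for every choice of symbols in lemma \ref{lem:decoder}.

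We show that $P$ does not depend on $b_c$, taking $c\in S$ in increasing order.

\emph{Case 1: $c$ has a free parent $p$.} Then $P$ involves only those rows of $b_c$ in which $x_p$ is a chosen symbol. Two disjoint choices of symbols show that it involves none.

\emph{Case 2: $c$ has a parent $c'\in S$.} By induction we may take $b_{c'}$ to be the point mass at any symbol $y'$ without changing $P$. Then $\rho(a,b)$ vanishes unless $x_{c'}=y'$, so $P$ involves only rows of $b_c$ with $x_{c'}=y'$. Two choices of $y'$ show that it involves none.

\emph{Case 3: $\pa(c)\subseteq F_i$.} Applying $\Lambda_y$ to the equations of the block gives
\[
s(b_c(y))\,P(a,b)+s(\dot b_c(y))\,La=-\Lambda_y\rho(a,b).
\]
The right side involves $b_c$ only through $b_c(y)$. Let $b^*$ be another generic normalized collection that differs from $b$ only in the tensors $b_c(y')$ with $y'\ne y$. Subtracting the two equations shows that $P(a,b)-P(a,b^*)=\lambda La$ for a scalar $\lambda$. Both solutions satisfy $\dot Q_{\{1,\dots,i\}}=0$ with the same shared values. So $\lambda Q_{\{1,\dots,i\}}=0$, with $a$ as the tensor at $i$, and $\lambda=0$. Thus $P$ depends on $b_c$ only through $b_c(y)$. This holds for every $y$, and $n_c\ge3$, so $P$ does not depend on $b_c$.

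We now have a linear map $P$ with $L\delta_i(t,z)=Pa_t$. The $a_t$ span $\Fn(E_i)$, so the image of $P$ lies in that of $L$, and $P=L\Theta_z$ for some $\Theta_z$. Summing over $t$ gives $P1=0$.
\end{proof}

\section{Rational Perturbations}\label{sec:rational}
We would like to substitute $1$ for $\nu_i$ in lemma \ref{lem:linear}. The difficulty is that the other $\delta_v$ may depend on $\nu_i$. In this section we use the absence of extended bows of type 2 to show that this dependence has no effect.

\subsection{From Tables to Rational Functions}
Let $A=(A_v)_{v\in W}$ be tensors with indeterminate entries, one at each vertex. Let $\mathcal L(A)$ be a matrix with $d$ columns whose entries are polynomials in $A$ over $\Q(\mu)$. Let $G_1,\dots,G_d\subseteq V$. Define
\[
N_m=1,\qquad N_{f-1}=dN_f^m\quad(1\le f\le m).
\]

\begin{lemma}\label{lem:rational}
Suppose all $n_v\ge N_0+2$. Let $\gamma=(\gamma_1,\dots,\gamma_d)$ be tables with values in a field $\K\supseteq\Q(\mu,\nu)$, where $\gamma_j(x)$ depends only on $x_{G_j}$. Suppose that $\mathcal L(\nu(x))\gamma(x)=0$ for all $x$. Then for every $x^*$ there are rational functions
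\[
\gamma'_j\in\K(A_v:F_v\subseteq G_j),\qquad\mathcal L(A)\gamma'=0,
\]
which are regular at $A=\nu(x^*)$ and take the values $\gamma_j(x^*)$ there.
\end{lemma}
\begin{proof}
In each coordinate, call the symbol of $x^*$ a star, and label $N_0$ other symbols $1,\dots,N_0$. Let $\nu'$ be obtained from $\nu$ by replacing each tensor $\nu_v(x^*)$ with $A_v$. On these symbols, each of $\nu$ and $\nu'$ has algebraically independent entries over $\Q(\mu)$.

For $F\subseteq V$, an \emph{$F$-cell} is an $x$ with stars exactly in $F$ and all other symbols at most $N_{|F|}$. By induction on $|F|$ we construct tables $\gamma'$ with $\mathcal L(\nu'(x))\gamma'(x)=0$ on all $F$-cells. An entry of $\gamma'$ whose index has stars exactly in $F$ will lie in $\K_F=\K(A_v:F_v\subseteq F)$. It will specialize to the corresponding entry of $\gamma$ at $A=\nu(x^*)$. For $F=\emptyset$, take $\gamma'=\gamma$.

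Let $|F|=f\ge1$. For each $y\in\{*,1,\dots,N_{f-1}\}^F$, form a block from the equations with $x_F=y$ and all other symbols in $\{1,\dots,N_f\}$. An entry of $\gamma'_j$ can be shared only if $F\not\subseteq G_j$. So the number of shared unknowns is at most
\[
d(N_{f-1}+1)^{f-1}N_f^m<(N_{f-1}+1)^f.
\]
By lemma \ref{lem:pigeon} some block is redundant. Permuting symbols induces field automorphisms that permute the blocks transitively, so the all-star block is redundant.

All the other blocks have been solved at earlier stages. Hence the equations on $F$-cells can be solved for the entries with $F\subseteq G_j$, which are the ones not yet chosen. This is an inhomogeneous system over $\K_F$. At $A=\nu(x^*)$ it specializes to a system solved by $\gamma$, and its coefficient matrix keeps its rank. Choose a largest minor that is nonzero at the specialization. Give the unknowns outside this minor their values in $\gamma$, and find the others by Cramer's rule. The solution has the required properties.

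The case $F=V$ proves the lemma, with $\gamma'_j=\gamma'_j(x^*)$.
\end{proof}

\subsection{Absence of Poles}
The next lemma is proved by induction, so we state it for any graph $H$ on a linearly ordered vertex set. Its edges carry latent variables with at least two states, whose weights are nonzero elements of a field $\K$ of characteristic zero and sum to one. Pieces are defined as before, and $A=(A_v)$ are indeterminate tensors over $\K$.

Let $C$ be a set of vertices. For each $c\in C$, fix a set $K_c$ with $c\in K_c\subseteq\{v:v\le c\}$. We say that $c$ \textbf{knows} the vertices of $K_c$. Let $R_c$ be the component of $c$ in $K_c$, and put $R_C=\bigcup_{c\in C}R_c$.

A \textbf{rational perturbation} $\gamma$ assigns to each $c\in C$ a tensor $\gamma_c$ with entries in $\K(A_v:v\in K_c)$. For any tensors $B=(B_v)$, put
\[
\Psi_T(B)=\sum_{c\in C\cap T}\E\Big[\gamma_c(A)\prod_{v\in T\setminus c}B_v\Big].
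\]
Note that $\gamma$ is always evaluated at $A$. We call $\gamma$ \textbf{local} if $\Psi_T(B)=0$ for every piece $T$ and every $B$ agreeing with $A$ on $R_C$. By taking indicator tensors outside $R_C$, this is equivalent to
\begin{equation}\label{eq:local}
\sum_{c\in C\cap T}\E\Big[\gamma_c\prod_{v\in(T\cap R_C)\setminus c}A_v\ \Big|\ U_{\partial_T}\Big]=0\quad\text{for every piece }T,
\end{equation}
where $\partial_T$ is the set of edges from $T\cap R_C$ to $T\setminus R_C$. These equations are linear in $\gamma$, and their coefficients involve only the tensors on $R_C$.

\begin{lemma}\label{lem:poles}
Let $\gamma$ be a rational perturbation.
\begin{enumerate}
\item[(a)] Let $i\notin R_C$. Suppose that $\Psi_T(A)$ is a linear form in $A_i$ for every piece $T$ containing $i$, and is independent of $A_i$ for every other piece. Let $B$ agree with $A$ except for a new indeterminate tensor $B_i$. Then, for every piece $T$, $\Psi_T(B)$ is obtained from $\Psi_T(A)$ by substituting $B_i$ for $A_i$.
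\item[(b)] If $\Psi_T(A)=0$ for every piece $T$, then $\gamma$ is local.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(a_r)$ be statement (a) when at most $r$ vertices know $i$, and let $(b_r)$ be statement (b) when $|C|\le r$. Both range over all graphs and fields. Statement $(b_0)$ is trivial. We prove $(a_r)\Rightarrow(b_{r+1})$ and $(b_r)\Rightarrow(a_r)$.

\textbf{Proof that $(a_r)$ implies $(b_{r+1})$.} Let $O$ be the set of vertices outside $R_C$ that are unknown to some member of $C$. Every neighbor of $R_C$ outside $R_C$ lies in $O$, since $R_c$ is a component of $K_c$.

For $w\in O$, statement $(a_r)$ shows that the equations $\Psi_T=0$ survive when the tensor at $w$ is replaced by a new indeterminate and $\gamma$ is left unchanged. Adjoin the old $A_w$ to $\K$, and repeat with the next vertex of $O$. In the end the equations hold with arbitrary tensors on $O$.

Take these tensors to be indicators of a prescribed value of $U_{\partial_T}$. The vertices of $T$ outside $R_C\cup O$ have no edge to $R_C$, so they contribute a nonzero scalar factor. Dividing by it gives \eqref{eq:local}.

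\textbf{Proof that $(b_r)$ implies $(a_r)$.} Terms coming from vertices that do not know $i$ satisfy both the hypothesis and the conclusion. Discard them, so that $|C|\le r$. It suffices to show that $\Psi_T(B)$ is independent of $A_i$, since we may then evaluate it at $A_i=B_i$.

Adjoin indeterminate tensors $a_0,a_1$ to $\K$, and put $A_i=a_0+\tau a_1$. We show that the rational function $\Psi_T(B)$ of $\tau$ has no pole at any point $\tau_0$ of the projective line over an algebraic closure. It is then constant in $\tau$, and comparing $\tau=0$ with $\tau=1$ completes the proof.

\emph{Step 1: the leading term of a pole.} Let $C'$ be the set of $c$ for which $\gamma_c$ has a pole at $\tau_0$. We may assume that $C'\neq\emptyset$. Put $J=\bigcap_{c\in C'}K_c$, which contains $i$.

If $\tau_0$ is finite, it is algebraic over $\K(A_{K_c\setminus i})$ for each $c\in C'$. Minimal polynomials do not change under purely transcendental extensions. So $\tau_0$ has the same minimal polynomial over all these fields, and its coefficients lie in $\K(A_{J\setminus i})$. Put $\epsilon=\tau-\tau_0$, $a^*=a_0+\tau_0a_1$ and $a^{**}=a_1$. If $\tau_0=\infty$, put $\epsilon=1/\tau$, $a^*=a_1$ and $a^{**}=a_0$, and ignore the adjunction of $\tau_0$ below.

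Write $\gamma=\sum_j\epsilon^j\gamma^{(j)}$. If some $\Psi_T(B)$ has a pole, take the least $j$ for which $\gamma^{(j)}$ makes a nonzero contribution to some $\Psi_T(B)$. Then $j<0$, so $\gamma^{(j)}$ is supported on $C'$. By hypothesis, each $\Psi_T$ is regular at $\epsilon=0$ when the tensor at $i$ is $a^*+\epsilon a^{**}$. Taking the coefficient of $\epsilon^j$ shows that
\begin{equation}\label{eq:residue}
\gamma^{(j)}\text{ satisfies }\Psi_T=0\text{ for all pieces }T,\text{ with }a^*\text{ at }i\text{ and }A\text{ elsewhere}.
\end{equation}
We will deduce that $\gamma^{(j)}$ is local with respect to $C'$. Since $i\notin R_{C'}$, this contradicts the choice of $j$. We cannot apply $(b_r)$ directly, because $a^*$ may be algebraically dependent on the tensors in $J$.

\emph{Step 2: the region around $i$ does not vanish.} Let $Y$ be the component of $i$ in $J$. For $c\in C'$, the set $Y$ is connected, lies in $K_c$, and contains $i\notin R_c$. Hence $Y$ is disjoint from $R_{C'}$, has no edge to it, and precedes every vertex of $C'$.

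Suppose a piece $T$ meets both $C'$ and $Y$. Then $Y\subsetneq T$, and there is an edge from $Y$ to $T\setminus Y$. Let $f_T(a)$ be the conditional expectation of $a\prod_{v\in Y\setminus i}A_v$ given the latent variables on all such edges.

The linear map $f_T$ has rank at least two. To see this, take a path in $Y$ from $i$ to one of these edges. Specialize the tensors along the path so that they copy two latent states from each edge to the next, and specialize the others to $1$. It follows that $f_T(a_0)$ and $f_T(a_1)$ are linearly independent, and therefore
\[
f_T(a^*)\ne0.
\]

\emph{Step 3: cutting off the region.} Let $H'$ be obtained from $H$ by deleting $Y$ and its edges. Each neighbor $w\notin Y$ of $Y$ lies outside $J\cup R_{C'}$. Substitute
\[
A_w=\beta_wA'_w+\eta\,\xi_w.
\]
Here $\beta_w$ is an indeterminate function of the edges from $w$ to $Y$, $A'_w$ and $\xi_w$ are indeterminate tensors at $w$ in $H'$ and $H$ respectively, and $\eta$ is an indeterminate scalar. Put $A'_v=A_v$ at the other vertices of $H'$. This substitution is a field embedding that fixes $\tau_0$ and the coefficients of \eqref{eq:local} for $C'$.

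Expand $\gamma^{(j)}$ as a Laurent series in $\eta$. If it is not local, let $\bar\gamma$ be its lowest coefficient that is not local. Lower coefficients contribute nothing to \eqref{eq:residue}, so $\bar\gamma$ satisfies \eqref{eq:residue} at $\eta=0$.

Write $\Psi'$ for the forms defined by $\bar\gamma$ on $H'$. For a piece $T$ of $H$ meeting both $C'$ and $Y$, the equation at $\eta=0$ factors as
\[
\E\Big[f_T(a^*)\prod_{w}\beta_w\Big]\cdot\Psi'_{T\setminus Y}(A')=0,
\]
where $w$ runs over the neighbors of $Y$ in $T\setminus Y$. The first factor is nonzero by step 2, since the $\beta_w$ are indeterminates over the entries of $f_T(a^*)$. A piece that meets $C'$ but not $Y$ contains no neighbor of $Y$, and a piece that misses $C'$ has no terms. So $\Psi'_{T\setminus Y}(A')=0$ for all pieces $T$ of $H$.

By the product rule, $\Psi'(A')$ vanishes on all initial segments of $H'$. As in \eqref{eq:pieces}, it then vanishes on all pieces of $H'$.

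Let $\K'=\K(\beta,\xi,A_{Y\setminus i})$. The entries of $\bar\gamma_c$ lie in $\K'(A'_v:v\in K_c\setminus Y)[\tau_0]$, and the coefficients of the equations on $H'$ do not involve $\tau_0$. Expand $\bar\gamma$ in the power basis of $\tau_0$, and apply $(b_r)$ on $H'$ to each coefficient. The sets $R_c$ are unchanged, and we find that $\bar\gamma$ is local on $H'$.

For a piece $T$ of $H$, the components of $T\setminus Y$ are pieces of $H'$. So $\Psi'_{T\setminus Y}$ vanishes for all tensors agreeing with $A$ on $R_{C'}$. No edge leaving $R_{C'}$ ends in $Y$, so this gives \eqref{eq:local} for $T$. Thus $\bar\gamma$ is local on $H$, contrary to its choice. Hence $\gamma^{(j)}$ is local, as required.
\end{proof}

\subsection{Removing the Treatment}
\begin{proof}[Proof of proposition \ref{prop:fix}]
Every piece containing $i$ contains $R$, so $\delta_i$ enters \eqref{eq:pieces} only through $L_z\delta_i$. By lemma \ref{lem:linear}, we may replace $\delta_i$ there by $\Theta\nu_i$, where $\Theta$ is a table depending only on $x_{\pa(i)}$. Then \eqref{eq:pieces} is a linear system in $\Theta$ and $(\delta_v)_{v\ne i}$ of the form in lemma \ref{lem:rational}, with $d\le m\kappa^2$.

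Fix $x^*$. Lemma \ref{lem:rational} gives a rational matrix $\Theta'$, and a rational perturbation $\gamma$ with
\[
C=W\setminus i,\qquad K_c=\{v\in W:F_v\subseteq F_c\},
\]
which specialize to $\Theta$ and $\delta$ at $A=\nu(x^*)$. They satisfy $\Psi_T(A)=0$ for pieces not containing $i$, and
\[
\Psi_T(A)=-\E\Big[(\Theta'A_i)\prod_{v\in T\setminus i}A_v\Big]
\]
for pieces containing $i$. The matrix $\Theta'$ does not involve $A_i$, because $F_i\not\subseteq\pa(i)$. So the right side is linear in $A_i$.

If $i\in R_c$ for some $c\in C$, then $c\in S$, and a path from $i$ to $c$ in $R_c$ gives an extended bow of type 2. Hence $i\notin R_C$, and lemma \ref{lem:poles}(a) applies. Take $T$ to be the component of $i$ in $W$, set $B_i=1$, and specialize $A=\nu(x^*)$. With $z=x^*_{\pa(i)}$, we obtain
\[
\dot Q_{T\setminus i}(x^*)=-\E\Big[(\Theta_z1)\prod_{v\in T\setminus i}\nu_v(x^*)\Big]=0,
\]
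since $L_z\Theta_z1=0$. The other components of $W$ have $\dot Q=0$ by \eqref{eq:pieces}. Therefore $\dot Q_{W\setminus i}(x^*)=0$.
\end{proof}

\section{Extended Bows}\label{sec:bows}
We return to real parameters, which we take to be positive and generic.

\begin{proof}[Proof of theorem \ref{thm:infinite}]
Let $i=p_0\bi\dots\bi p_\ell=c$ be an extended bow with $i\in X$ and $c\in D$. If it is of type 2, restart the path at its last treatment. It is still of type 2, and its interior vertices are now untreated parents of $c$, so they lie in $D$.

Let $U_1,\dots,U_\ell$ be the latent variables along the path. Let $\omega$ denote a joint value of all other latent variables at $p_0,\dots,p_{\ell-1}$, and let $q$ be the number of such values.

Fix $x$. For $0<j<\ell$, the tensor $\nu_{p_j}(x)$ gives matrices $M_j^\omega$ indexed by the states of $U_j$ and $U_{j+1}$, into which we absorb the latent weights. There is a separate generic matrix for each restriction of $\omega$ to the edges at $p_j$. We use the following observation along the path: if separate generic matrices are applied to a list of linearly independent vectors, the resulting vectors are jointly generic. They are therefore independent, provided that their number does not exceed the dimension.

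We also fix a directed path in $D$ from $c$ to a vertex of $Z$. A \emph{relay model} is one in which each vertex after $c$ on this path takes its first symbol exactly when its predecessor does, and all vertices off this path are uniform. We use such models to check that certain polynomials are nonzero.

\textbf{Type 1.} Let $U_\ell$ have $k$ states. Give $U_1,\dots,U_{\ell-1}$ at least $kq$ states each, and put $N=q+1$. For a value $z$ of $x_{\pa(i)}$ and a tensor $a$ at $i$, define
\[
(\mathcal M_za)(u,\omega)=\Pr(U_\ell=u)\ \E\Big[a\prod_{0<j<\ell}\nu_{p_j}(z)\ \Big|\ U_\ell=u,\ \omega\Big].
\]
Start from the $k$ basis vectors for $U_\ell$ and apply the observation backward along the path. The vectors obtained are independent for distinct values of $u$ and of the restriction of $\omega$ to the interior vertices. We can choose $a$ separately for each restriction of $\omega$ to $i$, so $\mathcal M_z$ is surjective. Fix a linear right inverse $\mathcal M_z^+$.

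Let $h_{t,z}=\mathcal M_z\nu_i(t,z)$. By \eqref{eq:rich2}, there is a nonzero vector $(\tau_t)_{t\in\Omega_i}$ with
\[
\sum_t\tau_t\,h_{t,z}(1,\omega)=0\qquad\text{for all }z,\omega.
\]
Change only $\nu_i$ and the part of $\nu_c$ with $U_\ell=1$. With $t=x_i$, set
\begin{align*}
\tilde\nu_i(t,z)&=\nu_i(t,z)+\epsilon\tau_t\,\mathcal M_z^+\big[h_{t,z}(1,\omega)(1_{u=1}-1_{u=2})\big],\\
\tilde\nu_c|_{U_\ell=1}&=\frac{\nu_c|_{U_\ell=1}+\epsilon\tau_t\,\nu_c|_{U_\ell=2}}{1+\epsilon\tau_t}.
\end{align*}
Both tables are normalized, and they are positive for small $\epsilon$. The change multiplies $h_{t,z}(1,\omega)$ by $1+\epsilon\tau_t$ and subtracts $\epsilon\tau_th_{t,z}(1,\omega)$ from $h_{t,z}(2,\omega)$. So it preserves $\sum_uh_{t,z}(u,\omega)\,\nu_c|_{U_\ell=u}$, and hence preserves $\pi$.

Since $i\notin D$, an entry of $\zeta$ with $x_i=t$ changes by
\[
\frac{\epsilon\tau_t}{1+\epsilon\tau_t}\sum_{x_{D\setminus Z}}\E\Big[1_{U_\ell=1}\big(\nu_c|_{U_\ell=2}-\nu_c|_{U_\ell=1}\big)\prod_{v\in D\setminus c}\nu_v\Big].
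\]
For each $x_X$, the sum is a nonzero polynomial for some $x_Z$. This is seen from a relay model in which $c$ takes its first symbol exactly when $U_\ell=1$. Taking $t$ with $\tau_t\ne0$ shows that $I_\pi$ is generically infinite.

\textbf{Type 2.} Give $U_1,\dots,U_\ell$ at least $2q$ states each. A value of $x_{\pa(c)}$ determines the tensors at $p_0,\dots,p_{\ell-1}$.

Consider the functions of $U_1$ obtained from $\nu_i$ by fixing its other latent variables, together with the constant $1$. They are linearly independent. Apply the observation forward along the path. The distinct vectors obtained remain independent, so there is a function $g$ of $U_\ell$, depending only on $x_{\pa(c)}$, such that for all $\omega$,
\[
\E\Big[g\prod_{0\le j<\ell}\nu_{p_j}\ \Big|\ \omega\Big]=0,\qquad
\E\Big[g\prod_{0<j<\ell}\nu_{p_j}\ \Big|\ \omega\Big]=1.
\]
Let $\sigma(x_c)$ be $1$ on the first symbol, $-1$ on the second, and $0$ otherwise. For small $\epsilon$, the table $\tilde\nu_c=\nu_c+\epsilon\,\sigma(x_c)\,g$ is normalized and positive. By the first equation, it leaves $\pi$ unchanged. By the second, it changes $\zeta$ by
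\[
\epsilon\sum_{x_{D\setminus Z}}\sigma(x_c)\,Q_{D\setminus\{p_1,\dots,p_\ell\}}(x).
\]
In a relay model this is nonzero for some $x_Z$. So it is nonzero generically, and $I_\pi$ contains a line segment.
\end{proof}

\textbf{Remark:} For an ordinary bow from $X$ to $D$, no cardinality needs to be increased. If $p_0,\dots,p_{\ell-1}$ have no other confounders, binary latent variables along the path suffice.

\end{document}
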